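# STATIONARY ITERATION WITH ADAPTIVE LINEAR INFORMATION: THE RULING INDEX OF A PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Traub and Woźniakowski proved that a one-point stationary iteration with Lipschitz linear information needs at least index(S) functionals to solve a problem S. We study stationary iterations that may be multipoint and adaptive, and may carry memory and auxiliary variables. We assume that the functionals used at the solution vary continuously, or else that the ball of convergence is locally uniform. The index is then no longer a lower bound, and we replace it by the "ruling index".

For every $C^\infty$ problem between real Banach spaces, the ruling index is exactly the least number of functionals with which such an iteration solves the problem on a dense open set of problem elements. It is finite if and only if the first two derivatives of S have bounded finite rank. In that case S reduces, locally on a dense open set, to finitely many equations that are affine in the problem element. This gives a local form of a conjecture of Traub and Woźniakowski, together with a converse.

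Without auxiliary variables, we determine exactly which full-rank Lipschitz information operators support an iteration, for locally Lipschitz problems with convex domain and finite-dimensional range. The algorithm constructed there is discontinuous.

# CHAPTER I. BASIC CONCEPTS

## 1. INTRODUCTION

A stationary iteration repeats one fixed rule, and each application of the rule sees finitely many linear functionals of the problem element. Zeros of functions are computed in this way. Which other quantities can be?

Traub and Woźniakowski [78], cited below as TW, gave a necessary condition. Their main theorem (Theorems 5.1 and 6.1, Corollary 6.1) says that a one-point iteration without memory needs at least index(S) functionals, when both the problem and the information are Lipschitz. They left open whether the condition is sufficient, and what happens for multipoint information and memory. They also conjectured that every problem solvable by one-point iteration is a nonlinear equation in disguise (Conjecture 10.1).

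We address four questions.

1. Must a problem solvable by iteration reduce to a finite system of equations? See Sections 3 and 7.
2. When does a given information operator support an iteration? See Section 4.
3. What replaces the index for multipoint information and memory? See Sections 5 and 7.
4. Can solvability be read off from derivatives of S? See Section 6.

The results are as follows. The main one is Theorem 7.1.

**Section 2.** We define adaptive information, stationary iteration and *regular* iteration. The one-point iterations in the theorem of TW are regular.

**Section 3.** We show that the information used at the solution must determine the solution locally (Lemma 3.1). This yields the theorem of TW with continuity in place of both Lipschitz conditions. For continuously varying bounded functionals of constant rank on a Banach space, it also yields a local form of Conjecture 10.1 (Theorem 3.1).

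**Section 4.** We prove a converse (Theorem 4.1) for locally Lipschitz problems with convex domain and finite-dimensional range, and full-rank Lipschitz information, one-point or multipoint. In this setting memory never turns an empty class of iterations into a nonempty one.

**Section 5.** We define the *ruling index* $\operatorname{rind}(S)$ and show that it bounds from below the cardinality of every regular iteration (Theorem 5.1).

**Section 6.** For $C^\infty$ problems between Banach spaces, we prove that the ruling index is finite exactly when $S'$ and $S''$ have bounded finite rank (Theorem 6.1).

**Section 7.** For the same problems we prove that $\operatorname{rind}(S)$ functionals suffice on a dense open set if auxiliary variables are allowed (Theorem 7.1). Auxiliary variables cannot always be avoided (Example 7.4).

The later work known to us concerns neighboring questions. Wasilkowski [80] studied global convergence of stationary iterations for zeros of analytic functions. Colbrook [26] proved the Kung–Traub conjecture on the maximal order of root-finding iterations. Saari and Simon [78] studied how much of the Jacobian a smooth adjustment process must use. In each case the problem is a nonlinear equation from the outset. We know of no earlier characterization of the solvable problems.

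Several ideas used here are older. Measuring a process by what it must verify at equilibrium is familiar from Mount and Reiter [74]. Hessian ranks give lower bounds in Abelson [80] and in Mignon and Ressayre [04]. Lemma 6.1 is the relative nullity theorem of Chern and Kuiper [52] and Hartman and Nirenberg [59], which we reprove in Banach spaces. Lemma 7.1 is related to the Monge–Cayley–Salmon theorem and its extensions by Landsberg [97] and Uljarević [19], which deduce rulings from high-order contact. In our setting the space may be infinite-dimensional, and the rulings are given only on a dense set, with no continuity. Finally, storing data in the digits of an iterate, as in Section 4, is an old device. We recall it from the early work of Winograd and Wolfe on optimal root-finding (compare Brent, Winograd and Wolfe [73]).

## 2. ADAPTIVE INFORMATION AND STATIONARY ITERATIONS

Let $X$ and $Y$ be real normed spaces and let $U\subset X$ be open and nonempty. A *problem* is a continuous map $S:U\to Y$.

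Let $Z$ be a metric space, whose points are called *states*. An *information operator* is given by linear functionals $L_i(z,y_1,\dots,y_{i-1})$ on $X$, $i=1,\dots,n$, which need not be bounded. Its value $\mathfrak N(f,z)=y\in\mathbb R^n$ is computed by
$$y_i=L_i(z,y_1,\dots,y_{i-1})f .$$
Let $L(z,y):X\to\mathbb R^n$ be the linear map with these rows. Induction on $i$ shows that
$$\mathfrak N(f,z)=y\iff L(z,y)f=y. \tag{2.1}$$
The operator is *one-point* if $L$ does not depend on $y$.

**Definition 2.1.** A *stationary iteration for $S$* consists of an information operator, a rule $\varphi$, and continuous maps $\sigma:U\to Z$ and $\pi:Z\to Y$ with $S=\pi\circ\sigma$. Writing $T_f(z)=\varphi(z,\mathfrak N(f,z))$, we require for every $f\in U$ that

(i) $T_f(\sigma(f))=\sigma(f)$;

(ii) for some $\Gamma(f)>0$, every orbit of $T_f$ starting at distance less than $\Gamma(f)$ from $\sigma(f)$ is defined and converges to $\sigma(f)$. ∎

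We call the iteration *plain* if $Z\subset Y$ and $\sigma=S$. This is Definition 5.1 of TW, with multipoint information allowed.

An iteration *with memory* $r$ has states $(x_0,\dots,x_r)\in Y^{r+1}$ and $\sigma=(S,\dots,S)$. Each step inserts a new point and discards the oldest. By (i), the rule must be defined when all the points equal the solution.

In general a state may hold arbitrary *auxiliary variables*, such as an eigenvector kept while computing an eigenvalue.

The functionals used at the solution are the rows of
$$\Lambda(f)=L\big(\sigma(f),\mathfrak N(f,\sigma(f))\big).$$
The *cardinality* of the iteration is $\max_f\operatorname{rank}\Lambda(f)$. It is at most $n$. Values reused from earlier points do not increase it, since at the solution they repeat the same functionals.

**Definition 2.2.** An iteration is *regular* if at least one of the following holds.

(R1) The map $f\mapsto\Lambda(f)h$ is continuous for every $h\in X$.

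(R2) The radius $\Gamma$ can be chosen locally bounded away from zero. ∎

Nothing is assumed about $\varphi$. Under (R2), nothing is assumed about the functionals either. Lipschitz one-point information satisfies (R1).

We recall the index of TW. Let $G(\alpha)$ be the set of $h$ such that $S(f+th)=\alpha$ for every $f\in S^{-1}(\alpha)$ and all small $t$. By continuity and connectedness, the equality then persists as long as the segment stays in $U$. The *index* of $S$ is the supremum, over $\alpha\in S(U)$, of the least codimension of a linear subspace contained in $G(\alpha)$.

We use repeatedly that the rank of a continuous family of linear maps is lower semicontinuous. A bounded rank is therefore locally constant on a dense open set.

# CHAPTER II. CONTINUOUS PROBLEMS

## 3. WHAT MUST THE INFORMATION DETERMINE?

**Lemma 3.1.** Consider a stationary iteration and a convex open set $V\subset U$. Assume one of the following.

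(i) $\operatorname{rank}\Lambda$ is constant on $V$, and each map $f\mapsto\Lambda(f)h$ is continuous on finite-dimensional affine slices of $V$.

(ii) $\operatorname{dist}(\sigma(e),\sigma(f))<\Gamma(e)$ for all $e,f\in V$.

Then for $e,f\in V$,
$$\Lambda(f)(e-f)=0\ \Longrightarrow\ \sigma(e)=\sigma(f)\ \text{ and }\ \Lambda(e)=\Lambda(f). \tag{3.1}$$

**Proof.** If $\Lambda(f)(e-f)=0$, then (2.1) gives $\mathfrak N(e,\sigma(f))=\mathfrak N(f,\sigma(f))$. This has two consequences. First, $\sigma(f)$ is a fixed point of $T_e$. Second, if $\sigma(e)=\sigma(f)$, then $\Lambda(e)=\Lambda(f)$. Case (ii) follows, because $\sigma(e)$ is the only fixed point of $T_e$ in its ball of convergence.

In case (i), put $h=e-f$ and $z=\sigma(f)$. The set of $t\in[0,1]$ with $\sigma(f+th)=z$ is closed and contains $0$. We show that it is open.

Let $f_1$ be a point of the segment with $\sigma(f_1)=z$. Then $\Lambda(f_1)=\Lambda(f)$, so $\Lambda(f_1)h=0$. Let $N$ be the rank. Select $N$ rows $\Lambda^0$ of $\Lambda$ and a linear map $E:\mathbb R^N\to X$ with $\Lambda^0(f_1)E=I$. For $x=f_1+th+Eu$ with $t,u$ small, $\Lambda^0(x)E$ is invertible. Constancy of the rank then gives $\ker\Lambda^0(x)=\ker\Lambda(x)$.

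Since $\Lambda^0(x)h\to0$ as $(t,u)\to0$, for small $t$ the continuous map
$$u\longmapsto -t\,(\Lambda^0(x)E)^{-1}\Lambda^0(x)h,\qquad x=f_1+th+Eu,$$
sends the ball $|u|\le|t|$ into itself. By Brouwer's theorem it has a fixed point $u$. The corresponding $x$ satisfies $\Lambda(x)(f_1-x)=0$.

Thus $\sigma(x)$ is a fixed point of $T_{f_1}$. It is close to $z$ when $t$ is small, so it equals $z$. Hence $\Lambda(x)=\Lambda(f_1)$, which gives $\Lambda^0(x)h=0$ and $u=0$. Therefore $\sigma(f_1+th)=z$. ∎

For a regular iteration, every nonempty open subset of $U$ contains a ball to which the lemma applies.

**Corollary 3.1.** Let $\mathfrak N$ be a one-point operator of constant rank, with $\mathfrak N(h,\cdot)$ continuous for each $h$. If a plain iteration or an iteration with memory uses $\mathfrak N$, then the rank is at least $\operatorname{index}(S)$.

**Proof.** Lemma 3.1(i), applied to balls in $U$, gives $\ker\mathfrak N(\cdot,\alpha)\subset G(\alpha)$ for every $\alpha\in S(U)$. ∎

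This contains the main theorem of TW. We turn to their Conjecture 10.1.

**Definition 3.1.** The problem $S$ *reduces to $N$ equations* on an open set $V\subset U$ if there are an open set $D\subset\mathbb R^N$, bounded linear maps $A(u):X\to\mathbb R^N$, vectors $b(u)\in\mathbb R^N$ and a map $g:D\to Y$ with the following property. For each $f\in V$ the system
$$A(u)f=b(u) \tag{3.2}$$
has exactly one solution $u(f)\in D$, and $S(f)=g(u(f))$. We require $A(\cdot)f$, $b$, $g$ and $u(\cdot)$ to be continuous.

The reduction is *smooth* if $A,b,g$ are $C^\infty$ and each $u(f)$ is a simple zero of $A(\cdot)f-b$. ∎

**Theorem 3.1.** Let $X$ be a Banach space. Let $S$ be solved by an iteration that uses bounded functionals and satisfies (R1). If $\operatorname{rank}\Lambda=N$ near $f_0$, then $S$ reduces to $N$ equations near $f_0$.

**Proof.** Choose $\Lambda^0$ and $E$ at $f_0$ as in the previous proof. Let $V_0$ be a ball about $f_0$ on which the rank is $N$ and $\Lambda^0E$ is invertible. Put
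$$e_u=f_0+Eu,\qquad D=\{u:e_u\in V_0\},$$
$$A(u)=\Lambda^0(e_u),\qquad b(u)=A(u)e_u,\qquad g(u)=S(e_u).$$
Let $f\in V_0$ and $u\in D$. By (3.1), equation (3.2) is equivalent to $\Lambda^0(f)(f-e_u)=0$, and it implies $S(f)=g(u)$. So the only possible solution is
$$u(f)=(\Lambda^0(f)E)^{-1}\Lambda^0(f)(f-f_0).$$
By the uniform boundedness principle, $\|\Lambda^0(f)\|$ is locally bounded. Hence $u(\cdot)$ is continuous, and $u(f)\in D$ for $f$ near $f_0$. ∎

Conjecture 10.1 asks for a global representation $S(f)=g([F(f)]^{-1}(0))$, with no conditions on $F$ or $g$. Theorem 3.1 is local, and its number of unknowns is the rank of the information. In return, $F$ is affine in $f$, and multipoint information and memory are covered.

## 4. WHEN DOES A GIVEN INFORMATION OPERATOR SUPPORT AN ITERATION?

We first show that a single number, the size of a residual, is enough to drive a plain iteration. In this section $|\cdot|$ is the maximum norm.

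**Lemma 4.1.** For each $m$ there is a map $\psi:\mathbb R^m\times[0,\infty)\to\mathbb R^m$ with $\psi(x,0)=x$ and the following property. Let $R$ be any function that satisfies, for some $C\ge1$,
$$C^{-1}|x-\alpha|\le R(x)\le C|x-\alpha| \tag{4.1}$$
on a neighborhood of a point $\alpha$. Then for every $x_0$ close enough to $\alpha$, the sequence $x_{i+1}=\psi(x_i,R(x_i))$ stays in that neighborhood and converges geometrically to $\alpha$.

**Proof.** Let $[x]_j$ be a point of $2^{-j}\mathbb Z^m$ within $2^{-j}$ of $x$. Consider triples $(j,k,c)$, where $j,k$ are integers with $1\le k\le j/2$ and $c\in2^{-j}\mathbb Z^m$. Divide the cube $|x-c|\le2^{k-j}$ into cubes of side $2^{-j-k}$ and pick one point in each. Order these $2^{(2k+1)m}$ points as the *list* $(j,k,c)$, and call $j$ its *level*. There are only countably many triples, so the lists can be chosen pairwise disjoint.

For $\eta>0$, define $\psi(x,\eta)$ by the first rule that applies.

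(a) If $x$ is on the list $(j,k,c)$ and $\eta\le2^{-j-1}$, go to the first point of $(j+1,k,[x]_{j+1})$.

(b) If $x$ is on a list and is not its last point, go to the next point.

(c) Otherwise *restart*. Go to the first point of $(j',k',[x]_{j'})$, where
$$j'=\max\{2,\lfloor\log_2(1/\eta)\rfloor\},\qquad k'=\min\{k+1,\lfloor j'/2\rfloor\}.$$
Here $k=0$ if $x$ is on no list.

We may assume that the orbit never hits $\alpha$. The restarts divide it into *runs*.

Suppose a list $(j,k,c)$ is entered from a point $x$ with $R(x)\le2^{-j}$. This is always so under (a), and it is so under (c) when $R(x)\le1/4$. By (4.1),
$$|c-\alpha|\le(C+1)2^{-j}. \tag{4.2}$$
By induction along the run, a run that begins at a point $x$ on a list of level $j$ stays within $|x-\alpha|+(C+2)2^{-j/2}$ of $\alpha$, provided this ball lies in the neighborhood.

A bounded set meets only finitely many lists of bounded level. Hence, as $x_0\to\alpha$ with $x_0\ne\alpha$, the level of the list containing $x_0$, if there is one, tends to infinity. Likewise $j'\to\infty$ as the point of restart tends to $\alpha$.

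Fix $k_0$ with $2^{k_0}\ge2C$. For $x_0$ close enough to $\alpha$, the first $k_0+1$ runs therefore stay as close to $\alpha$ as we wish, and each of the first $k_0$ restarts has $j'\ge2k_0$. If $k_0$ restarts occur, then $k\ge k_0$ after the last of them.

When $k\ge k_0$, (4.2) shows that the cube contains $\alpha$. Some point of the list is then within $2^{-j-k}$ of $\alpha$, and there $R\le2^{-j-1}$. So rule (a) applies before the list is exhausted, and the same holds for every later list.

Thus there are at most $k_0$ restarts. In the last run $k$ is constant, and $j$ increases at least once every $2^{(2k+1)m}$ steps. After the first list of that run, the error is at most $(C+1+2^k)2^{-j}$. ∎

**Theorem 4.1.** Let $U$ be convex and let $S:U\to\mathbb R^m$ be locally Lipschitz. Let $\mathfrak N$ be an information operator whose states form an open subset of $\mathbb R^m$ containing $S(U)$. Assume that $(x,y)\mapsto L(x,y)h$ is locally Lipschitz for each $h$. Assume also that $L(S(f),\mathfrak N(f,S(f)))$ maps onto $\mathbb R^n$ for each $f\in U$. Then the following are equivalent.

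(i) Some plain iteration uses $\mathfrak N$.

(ii) For some $r\ge0$, some iteration with memory $r$ uses $\mathfrak N$ at its last $r+1$ points.

(iii) For $e,f\in U$, $\ \mathfrak N(e,S(f))=\mathfrak N(f,S(f))$ implies $S(e)=S(f)$.

**Proof.** Clearly (i) implies (ii).

Under (ii), $\Lambda(f)$ consists of $r+1$ copies of $L(S(f),\mathfrak N(f,S(f)))$, so it has rank $n$. For $f$ in a finite-dimensional slice, $L(x,y)f$ is jointly continuous in $(x,y,f)$. By induction on the components, $\mathfrak N(f,x)$ is jointly continuous there as well. Lemma 3.1(i) with $V=U$ gives (iii).

Assume (iii). Define
$$\Sigma=\{(S(e),\mathfrak N(e,S(e))):e\in U\},\qquad \varphi(x,y)=\psi\big(x,\operatorname{dist}((x,y),\Sigma)\big).$$
Fix $f$ and put $\alpha=S(f)$. It suffices to prove (4.1) for $R(x)=\operatorname{dist}((x,\mathfrak N(f,x)),\Sigma)$. The upper bound holds because $\mathfrak N(f,\cdot)$ is locally Lipschitz and $R(\alpha)=0$.

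For the lower bound, let $x$ be near $\alpha$ and put $y=\mathfrak N(f,x)$. Let $(x',y')\in\Sigma$ be at a small distance $\varepsilon$ from $(x,y)$. Since $L(x,y)f=y$, we have
$$|L(x',y')f-y'|=O(\varepsilon).$$
Let $E$ be a right inverse of $L(\alpha,\mathfrak N(f,\alpha))$. Then $L(x',y')E$ is close to $I$. So there is $f'=f+Eu\in U$ with $|u|=O(\varepsilon)$ and $L(x',y')f'=y'$.

By (2.1), $\mathfrak N(f',x')=y'$. Since $(x',y')\in\Sigma$, condition (iii) gives $S(f')=x'$. Hence
$$|x-\alpha|\le\varepsilon+|S(f')-S(f)|=O(\varepsilon),$$
with constants independent of $x$ and $(x',y')$. Taking the infimum over $(x',y')$ completes the proof. ∎

For one-point information, (iii) says that $\ker\mathfrak N(\cdot,\alpha)\subset G(\alpha)$ for all $\alpha\in S(U)$. A *basic information operator* in the sense of TW has this property and has cardinality $\operatorname{index}(S)$. With Corollary 3.1 we obtain the following.

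**Corollary 4.1.** Let $U$ be convex and let $S:U\to\mathbb R^m$ be locally Lipschitz. Suppose that $S$ has a basic information operator that is locally Lipschitz on an open set containing $S(U)$, as in Theorem 6.2 of TW. Among plain iterations with Lipschitz one-point information of constant rank, the least cardinality is exactly $\operatorname{index}(S)$. ∎

**Example 4.1 (Nonlinear equations).** Apply Lemma 4.1 with $R(x)=|f(x)|$. The single rule
$$x_{i+1}=\psi(x_i,|f(x_i)|)$$
converges locally to every simple zero of every $C^1$ system of $N$ equations in $N$ unknowns. It uses $N$ functionals.

This information has order one in the sense of TW and gives no contraction. For instance, $f(t)=t$ and $t-\frac23(t-x)$ agree at $x$, while their zeros are $0$ and $-2x$. At the end of their Section 5, TW suggested that no iteration exists in such cases. In Section 10 they reported Kacewicz's conjecture that $N+cN^2$ functionals are needed. Both statements fail under their Definition 5.1.

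Our rule is discontinuous and its errors are not monotone. The example says nothing about versions of these conjectures for continuous rules or for order greater than one. ∎

## 5. RULING INDEX OF THE PROBLEM S

The index is not a lower bound for multipoint information.

**Example 5.1.** Let $X$ be the space of bounded holomorphic functions on $|t|<2$ that are real on the real axis. Let $U=\{f:|f(0)|<1\}$ and $S(f)=f(f(0))$. Two adaptive evaluations give $S(f)$ exactly, so a regular plain iteration exists.

For any $\alpha$ and any real $a$ with $0<|a|<1$, there is a polynomial $f$ with $f(0)=a$, $f(a)=\alpha$ and $f'(a)=0$. For it, $S'(f)h=h(a)$. Hence $G(\alpha)=\{0\}$ and $\operatorname{index}(S)=\infty$. ∎

The index requires one subspace to serve a whole level set. We let the subspace depend on the problem element.

**Definition 5.1.** A linear subspace $K\subset X$ is a *ruling at $f$* if $S(f+h)=S(f)$ for all sufficiently small $h\in K$. The *ruling index* $\operatorname{rind}(S)$ is the least $n$ such that the elements having a ruling of codimension at most $n$ are dense in $U$. If there is no such $n$, it is $\infty$. ∎

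Clearly $\operatorname{rind}(S)\le\operatorname{index}(S)$. The closure of a ruling is a ruling, so we may take rulings to be closed.

**Theorem 5.1.** Every regular stationary iteration that solves $S$ on a dense open subset of $U$ has cardinality at least $\operatorname{rind}(S)$.

**Proof.** Every nonempty open subset of $U$ contains a ball on which Lemma 3.1 applies. At each point $f$ of that ball, $\ker\Lambda(f)$ is a ruling. ∎

# CHAPTER III. SMOOTH PROBLEMS

In this chapter $X$ and $Y$ are Banach spaces and $S$ is $C^\infty$.

## 6. THE RULING INDEX AND THE FIRST TWO DERIVATIVES

Define
$$\Theta(f)=\ker S'(f),\qquad \Delta(f)=\{h\in\Theta(f):S''(f)(h,k)=0\text{ for all }k\in\Theta(f)\}.$$
Let $d(f)$ and $\kappa(f)$ be their codimensions in $X$. Also put
$$\rho(S)=\sup_{f\in U}\operatorname{codim}\{h:S'(f)h=0,\ S''(f)(h,\cdot)=0\}.$$
This is the largest rank of the derivative of $f\mapsto(S(f),S'(f))$. It is finite exactly when $S'(f)$ and $h\mapsto S''(f)(h,\cdot)$ have bounded finite rank. Note that $d\le\kappa\le\rho(S)$.

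Where $d$ is finite and constant, the rank theorem gives locally $S=\gamma\circ S_0$. Here $S_0$ is a submersion into $\mathbb R^d$ and $\gamma$ is an injective immersion. The maps $S$ and $S_0$ have the same rulings and the same spaces $\Theta$ and $\Delta$.

For a submersion $S$ into $\mathbb R^d$, choose a linear map $E_0:\mathbb R^d\to X$ such that $S'(f)E_0$ is invertible near a given point. Set
$$\omega(f)=(S'(f)E_0)^{-1}S'(f).$$
Then $\omega E_0=I$ and $\ker\omega=\Theta$. Moreover,
$$(\omega'(f)h)k=(S'(f)E_0)^{-1}S''(f)(h,k)\qquad(h\in X,\ k\in\Theta(f)). \tag{6.1}$$
Since $\omega'(f)h$ vanishes on the range of $E_0$, the derivative of $(S,\omega)$ has kernel $\Delta(f)$. Thus $\kappa$ is the rank of this derivative. In particular, if $\rho(S)<\infty$, then $d$ and $\kappa$ are locally constant on a dense open set.

**Lemma 6.1.** Let $S$ be a submersion into $\mathbb R^d$, and let $\kappa$ be finite and constant near $f_0$. On some ball $V$ about $f_0$ there is a smooth submersion $v:V\to\mathbb R^\kappa$ such that $S=s\circ v$ and $\omega=\Omega\circ v$ with $s,\Omega$ smooth, and
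$$v(f+h)=v(f)\qquad\text{whenever } h\in\Delta(f)\text{ and } f,f+h\in V. \tag{6.2}$$

**Proof.** Apply the rank theorem to $(S,\omega)$. It gives $v,s,\Omega$ on a product neighborhood, with $\ker v'=\Delta$ and with connected fibers. The derivative of $f\mapsto\omega(f)f$ vanishes on $\Delta(f)$. Hence there is a smooth $c$ with
$$\Omega(v(f))f=c(v(f)).$$

Fix a value $v_0$ and a vector $a\in\ker s'(v_0)$. For $f$ in the fiber over $v_0$, choose $h$ with $v'(f)h=a$. Then $h\in\Theta(f)$. Differentiating the last identity in the direction $h$ gives
$$(\Omega'(v_0)a)f=c'(v_0)a .$$
These equations, together with $\Omega(v_0)f=c(v_0)$, define an affine subspace containing the fiber. Its direction space is
$$\{k\in\Theta(f):(\omega'(f)h)k=0\text{ for all }h\in\Theta(f)\}.$$
By (6.1) and the symmetry of $S''$, this is $\Delta(f)$.

The fiber is a submanifold with the same tangent spaces as the affine subspace, so it is open in that subspace. It is also closed in the product neighborhood. Since a ball meets an affine subspace in a connected set, (6.2) follows for any ball $V$ in the neighborhood. ∎

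**Theorem 6.1.** Let $n=\operatorname{rind}(S)$. Then
$$n\le\rho(S)\le n(n+1), \tag{6.3}$$
where infinite values are allowed. If $d$ and $\kappa$ are finite and constant on $U$, then
$$d+\frac{\kappa-d}{d+1}\le n\le\kappa. \tag{6.4}$$

**Proof.** By Lemma 6.1, $\Delta(f)$ is a ruling wherever $d$ and $\kappa$ are finite and locally constant. This gives $n\le\rho(S)$ and, in the second case, $n\le\kappa$.

Now let $n<\infty$. A ruling at $f$ lies in $\Theta(f)$. So $d\le n$ on a dense set, and hence everywhere. There is therefore a dense set of points $f$ near which $d$ is constant and at which there is a ruling $K$ of codimension $m\le n$.

At such a point, polarization shows that $S_0''(f)$ vanishes on $K\times K$. Let $e_1,\dots,e_m$ span a complement of $K$, with the first $m-d$ of them spanning a complement of $K$ in $\Theta(f)$.

If $h\in K$ and $S_0''(f)(h,e_i)=0$ for all $i\le m$, then $S'(f)h=0$ and $S''(f)(h,\cdot)=0$. Such $h$ form a subspace of codimension at most $m+dm\le n(n+1)$. Lower semicontinuity extends this bound to every $f\in U$, which proves (6.3).

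If we impose the conditions only for $i\le m-d$, we still have $h\in\Delta(f)$. Thus $\kappa\le n+d(n-d)$, which is the first inequality in (6.4). ∎

## 7. MINIMAL CARDINALITY

The rulings in Definition 5.1 need not vary continuously, and they are given only on a dense set. To build an iteration we need a smooth family of rulings with no larger codimension.

We use the following standard consequence of semialgebraic choice and Nash stratification (van den Dries [98, Chapter 6]; Bochnak, Coste and Roy [98, Chapters 2 and 9]).

**(SA)** Let $B\subset\mathbb R^l\times\mathbb R^{l'}$ be semialgebraic. Its projection to $\mathbb R^l$ is a finite union of embedded $C^\infty$ submanifolds, on each of which there is a $C^\infty$ map $a\mapsto p(a)$ with $(a,p(a))\in B$.

For a subspace $C\subset X^*$, let $C_\perp\subset X$ be the common kernel of its elements. For $K\subset X$, let $K^\perp\subset X^*$ be its annihilator.

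**Lemma 7.1.** Let $\operatorname{rind}(S)\le n<\infty$. Every nonempty open subset of $U$ contains a ball $W$ with the following property. For some $N\le n$ there is a smooth family of bounded surjections $M(f):X\to\mathbb R^N$, $f\in W$, such that
$$M(f)h=0,\quad f,f+h\in W\ \Longrightarrow\ S(f+h)=S(f). \tag{7.1}$$

**Proof.** By Theorem 6.1 we may pass to a ball on which $d$ and $\kappa$ are constant. If $d=0$, take $N=0$. Otherwise, replace $S$ by $S_0$ and pass to a ball $V$ as in Lemma 6.1.

Let $J_m(f)\subset X^*$ be spanned by the rows of $(\partial^\beta\Omega)(v(f))$ for $|\beta|\le m$. Shrink $V$ so that $J_1,\dots,J_{n+1}$ have constant dimensions. These spaces have three properties.

- They depend on $f$ only through $v(f)$.
- For $m\le n$, derivatives of smooth sections of $J_m$ lie in $J_{m+1}$.
- For $m\ge1$, $J_m(f)_\perp\subset\Delta(f)$, by (6.1).

Write $J=J_n$ and $q=\dim J$. After shrinking $V$ again, there are a smooth map $\lambda(f):X\to\mathbb R^q$ whose rows span $J(f)$, and a fixed linear map $E:\mathbb R^q\to X$, with $\lambda(f)E=I$.

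*Step 1. Rulings defined by functionals in $J$.* We claim that a dense set of points $e_0\in V$ has the following property.

(∗) There is a subspace $C\subset X^*$ with $1\le\dim C\le n$ such that $S(x)=S(e_0)$ and $C\subset J(x)$ for all $x\in e_0+C_\perp$ near $e_0$.

Take $f\in V$ with a closed ruling $K$ of codimension at most $n$. Let $\mathcal O$ be an arbitrarily small neighborhood of $f$ in $f+K$ on which $S$ is constant. For $e\in\mathcal O$ put
$$C_m(e)=K^\perp\cap J_m(e).$$
This is the kernel of the restriction map $J_m(e)\to K^*$. On some convex, relatively open set $\mathcal O'\subset\mathcal O$, the restriction maps for $m\le n+1$ all have constant rank. There the $C_m$ are smooth bundles.

The rows of $\omega(e)$ lie in $C_1(e)$, so
$$1\le\dim C_1\le\dots\le\dim C_{n+1}\le n .$$
Hence $C_m=C_{m+1}$ for some $m\le n$. The derivative along $K$ of a section of $C_m$ lies in $K^\perp\cap J_{m+1}=C_m$. Therefore $C_m(e)$ is one fixed subspace $C$ for all $e\in\mathcal O'$. Note that $K\subset C_\perp$.

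Fix $e_0\in\mathcal O'$. Near $e_0$, complete a basis of $C$ to a smooth frame of $J_m(e)$, and let $\mu(e)$ be the linear map formed by the added rows. No nonzero combination of these rows lies in $K^\perp$. So $\mu(e_0)$ restricted to $K$ is surjective.

By the implicit function theorem, for every $x\in e_0+C_\perp$ near $e_0$ there is $e\in\mathcal O'$ with $\mu(e)(x-e)=0$. Since also $x-e\in C_\perp$, we get
$$x-e\in J_m(e)_\perp\subset\Delta(e).$$
By (6.2), $v(x)=v(e)$. Thus $S(x)=S(e)=S(e_0)$ and $C\subset J_m(e)=J_m(x)\subset J(x)$. This proves the claim.

Passing to a smaller ball $V$, we may assume that (∗) holds on a dense set with one fixed value $N=\dim C$.

*Step 2. Polynomial equations for these rulings.* Let $p$ be a variable real $N\times q$ matrix, and put
$$P(f,p)=I-Ep^{\mathsf T}p\,\lambda(f).$$
If $pp^{\mathsf T}=I$, this is a projection of $X$ onto $\ker p\lambda(f)$.

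Let $\mathcal A$ be the ring of polynomials in the entries of $p$ with coefficients in $C^\infty(V)$. For $h\in X$, define a derivation of $\mathcal A$ by
$$(\xi_hQ)(f,p)=\partial_fQ(f,p)\,P(f,p)h .$$
It commutes with multiplication by the entries of $p$, and it raises degrees by at most two.

Let $\mathcal G_0\subset\mathcal A$ consist of the entries of
$$pp^{\mathsf T}-I,\qquad \xi_hS,\qquad \xi_h\big(p\lambda(f)k\big)\qquad(h,k\in X).$$
Put $\mathcal G_{j+1}=\mathcal G_j\cup\{\xi_hQ:Q\in\mathcal G_j,\ h\in X\}$. The elements of $\mathcal G_j$ have degree at most $2j+3$.

Let $e_0$ and $C$ satisfy (∗) with $\dim C=N$. Choose $p$ with $pp^{\mathsf T}=I$ so that the rows of $p\lambda(e_0)$ span $C$. For $x$ as in (∗), we have $p\lambda(e_0)=p'\lambda(x)$ for some matrix $p'$. Multiplying by $E$ gives $p'=p$.

So both $S$ and $p\lambda$ are constant on this piece of $e_0+C_\perp$. Every vector field $P(\cdot,p)h$ is tangent to the piece. By induction on $j$, all elements of all the $\mathcal G_j$ vanish at $(e_0,p)$.

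The points $e_0$ are dense, and the set $\{p:pp^{\mathsf T}=I\}$ is compact. Hence
$$\text{for every } f\in V\text{ there is } p\text{ with }Q(f,p)=0\text{ for all }Q\in\textstyle\bigcup_j\mathcal G_j. \tag{7.2}$$

*Step 3. Finitely many equations suffice.* Define spaces of real polynomials in $p$ by
$$H_{j,l}(f)=\operatorname{span}\{p^\beta Q(f,\cdot):Q\in\mathcal G_j,\ |\beta|\le l\},$$
$$H'_{j,l}(f)=H_{j,l}(f)+\operatorname{span}\{Q(f,\cdot):Q\in\mathcal G_{j+1}\}.$$
For fixed $j,l$, their dimensions are bounded and lower semicontinuous in $f$. By Baire's theorem there is a point $f_0\in V$ at which each of these countably many dimensions is locally constant.

The ideals of $\mathbb R[p]$ generated by the $\mathcal G_j$ at $f_0$ form an increasing chain. By Hilbert's basis theorem, the ideals for $j$ and $j+1$ coincide for some $j$. The span of $\mathcal G_{j+1}$ at $f_0$ is finite-dimensional, so $H'_{j,l}(f_0)=H_{j,l}(f_0)$ for some $l$.

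Choose $Q_1,\dots,Q_\nu$ of the form $p^\beta Q$, with $Q\in\mathcal G_j$ and $|\beta|\le l$, that give a basis of this space at $f_0$. They give a basis of $H'_{j,l}(f)$ for all $f$ in some ball $W$ about $f_0$. Thus every element of $\mathcal G_{j+1}$ is a combination of the $Q_i$ with coefficients in $C^\infty(W)$. Since $\xi_h(p^\beta Q)=p^\beta\xi_hQ$, for each $h$ we obtain
$$\xi_hQ_i=\sum_{i'} b_{ii'}\,Q_{i'}\quad\text{on }W, \tag{7.3}$$
where the $b_{ii'}(f,p)$ are smooth.

Suppose all the $Q_i$ vanish at $(f,p)$, where $f\in W$. Then $pp^{\mathsf T}=I$. Let $p\lambda(f)h=0$ and $f+h\in W$. Let $x(t)$ be the maximal solution in $W$ of
$$\dot x=P(x,p)h,\qquad x(0)=f .$$
By (7.3), the functions $Q_i(x(t),p)$ satisfy a homogeneous linear system of differential equations with zero initial values. They therefore vanish identically, and so do the elements of $\mathcal G_0$ along the curve.

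Hence $S(x(t))$ and $p\lambda(x(t))$ are constant. Consequently $\dot x=P(f,p)h=h$, and $x(t)=f+th$. The segment from $f$ to $f+h$ lies in $W$, so the solution exists up to $t=1$. We conclude that $S(f+h)=S(f)$.

*Step 4. A smooth choice.* The coefficients of $Q_1(f,\cdot),\dots,Q_\nu(f,\cdot)$ form a smooth map $a(f)$ from $W$ into a Euclidean space. Apply (SA) to the set of pairs consisting of a coefficient vector and a common real zero $p$.

By (7.2), the preimages under $a$ of the finitely many submanifolds cover $W$. These preimages are locally closed, and a locally closed set with empty interior is nowhere dense. So one of them contains a ball. On that ball $p(a(f))$ is smooth, and by Step 3 the family $M(f)=p(a(f))\lambda(f)$ satisfies (7.1). It is surjective because $pp^{\mathsf T}=I$. ∎

**Theorem 7.1.** Let $S$ be a $C^\infty$ map from an open subset $U$ of a real Banach space into a real Banach space. For an integer $n\ge0$, the following are equivalent.

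(a) On some dense open subset of $U$, $S$ is solved by a regular stationary iteration of cardinality at most $n$.

(b) $\operatorname{rind}(S)\le n$.

(c) Every nonempty open subset of $U$ contains a nonempty open set on which $S$ reduces smoothly to at most $n$ equations.

(d) On some dense open subset of $U$, $S$ is solved by a regular stationary iteration with auxiliary variables that has these properties: it uses one-point information with at most $n$ bounded functionals per step; it is smooth in the state and the data; and near $\sigma(f)$ it at least halves the distance to $\sigma(f)$ at each step.

If these conditions hold, at most $n(n+1)$ functionals per step give quadratic convergence on a dense open set.

**Proof.** Theorem 5.1 shows that (a) implies (b). It is clear that (d) implies (a).

Assume (b), and take $W$ and $M$ from Lemma 7.1. Fix $f_0\in W$ and a right inverse $E$ of $M(f_0)$. Put
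$$e_u=f_0+Eu,\qquad A(u)=M(e_u),\qquad b(u)=A(u)e_u,\qquad g(u)=S(e_u).$$
The map $F(f,u)=A(u)f-b(u)=M(e_u)(f-e_u)$ satisfies $F(f_0,0)=0$ and $\partial_uF(f_0,0)=-I$. By the implicit function theorem, for $f$ near $f_0$ it has a unique zero $u(f)$ in a fixed small ball. This zero is simple and depends smoothly on $f$. By (7.1), $S(f)=g(u(f))$. This proves (c).

Assume (c). Take a smooth reduction near some $f_0$, write $F(f,u)=A(u)f-b(u)$, and let $B=\partial_uF(f_0,u(f_0))^{-1}$. Choose a neighborhood $V$ of $f_0$ and a small ball $D$ about $u(f_0)$ such that $u(V)\subset D$ and $\|I-B\,\partial_uF\|\le\frac12$ on $V\times D$. The rule
$$u\longmapsto u-B\,\big(A(u)f-b(u)\big) \tag{7.4}$$
at least halves the distance to $u(f)$. It uses only the at most $n$ numbers $A(u)f$.

Choose a maximal family of pairwise disjoint sets $V$ of this kind. By (c), their union is dense. Let $Z$ be the disjoint union of the corresponding balls $D$, each taken of diameter at most $1$, with distance $2$ between different balls. On each piece use the rule (7.4), with $\sigma=u(\cdot)$ and $\pi=g$. Condition (R1) holds because $\Lambda(f)=A(u(f))$. This proves (d).

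Finally, Newton's method for $F(f,\cdot)=0$ converges quadratically. It uses $A(u)f$ and its first partial derivatives with respect to $u$, which are at most $n+n^2$ functionals. ∎

Thus the ruling index is the exact minimal cardinality on dense open sets. Once the unknowns are chosen suitably, neither adaptivity nor further memory lowers it. Theorem 6.1 now gives a test for solvability.

**Corollary 7.1.** A $C^\infty$ problem between real Banach spaces is solved on some dense open set by a regular stationary iteration if and only if $S'$ and $S''$ have bounded finite rank. If $S'(f)$ or $S''(f)$ has infinite rank, no regular stationary iteration solves the problem on any neighborhood of $f$. ∎

**Example 7.1 (Infinite ruling index).** Let $X=C[0,1]$ and $S(f)=\int_0^1f^k$ with $k\ge2$. Then $S''(f)$ has infinite rank whenever $f\ne0$.

Next let $S(f)$ be the lowest Dirichlet eigenvalue $\lambda_1$ of $-y''+fy$ on $[0,1]$, and let $y_j$ be the orthonormal eigenfunctions. The second-order perturbation formula is
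$$S''(f)(h,h)=-2\sum_{j\ge2}\frac{\big(\int_0^1hy_1y_j\big)^2}{\lambda_j-\lambda_1}.$$
It vanishes only for constant $h$, so the rank is again infinite. Neither problem is solved on any nonempty open set by a regular stationary iteration, whatever memory or auxiliary variables it carries. ∎

**Example 7.2 (A matrix eigenvalue).** Let $S(A)$ be a simple real eigenvalue of a real $N\times N$ matrix $A$, for $A$ in a small ball. Let $v,w$ be right and left eigenvectors with $w^{\mathsf T}v=1$, and let $R$ be the reduced resolvent. Then
$$S'(A)H=w^{\mathsf T}Hv,\qquad S''(A)(H,H)=2\,w^{\mathsf T}HRHv .$$
The map $H\mapsto(Hv,H^{\mathsf T}w)$ sends $\Theta(A)$ onto $w^\perp\times v^\perp$, and $R$ pairs these two spaces nondegenerately. Hence $d=1$ and $\kappa=2N-1$, and (6.4) gives $\operatorname{rind}(S)\ge N$. The subspace $\{H:Hv=0\}$ is a ruling, so $\operatorname{rind}(S)=N$.

In contrast, $\operatorname{index}(S)=N^2$. Indeed, conjugating $A$ shows that any $H\in G(\alpha)$ satisfies $w^{\mathsf T}Hv=0$ for an open set of pairs $(v,w)$, which forces $H=0$. ∎

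**Example 7.3 (The determinant).** Let $S=\det$ on the invertible real $N\times N$ matrices. A subspace $K$ is a ruling at $A$ exactly when $A^{-1}K$ consists of nilpotent matrices. Such a space contains no nonzero symmetric matrix, so its codimension is at least $N(N+1)/2$. This is the real case of the bound of Gerstenhaber [58]. The strictly upper triangular matrices attain it. Hence $\operatorname{rind}(S)=N(N+1)/2$. ∎

**Example 7.4 (Auxiliary variables can be necessary).** Let $X$ be as in Example 5.1, and let $U$ be a small ball about the function $-t^2$. Each $f\in U$ is strictly concave on $[-1,1]$ and has a nondegenerate interior maximum at a point $\tau(f)$. Put $S(f)=f(\tau(f))$. Then
$$S'(f)h=h(\tau),\qquad S''(f)(h,h)=-h'(\tau)^2/f''(\tau).$$
So $d=1$ and $\kappa=2$, and (6.4) gives $\operatorname{rind}(S)=2$.

We show that no regular iteration that is plain, or has memory, solves $S$ on a nonempty open set. Suppose one does, using $n$ functionals per step. Take a ball $V$ to which Lemma 3.1 applies. Write $\delta_th=h(t)$ and $\delta'_th=h'(t)$. For $f\in V$, $\ker\Lambda(f)$ is a ruling, so $\delta_{\tau(f)}$ lies in the span of the rows of $\Lambda(f)$.

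Fix $\alpha\in S(V)$. All $f\in V$ with $S(f)=\alpha$ have the same solution state. We construct such elements $f_0,\dots,f_n$ so that no nonzero combination of $\delta_{\tau(f_k)}$ and $\delta'_{\tau(f_k)}$ lies in the span of the first $k$ rows of $\Lambda(f_k)$. Any $f_0$ will do.

Given $f_k$, the map $h\mapsto(h(\tau(f_k)),h'(\tau(f_k)))$ sends the common kernel of those $k$ rows onto $\mathbb R^2$. So for each $t$ near $\tau(f_k)$ there is a small $h_t$ in that kernel with
$$(f_k+h_t)(t)=\alpha,\qquad (f_k+h_t)'(t)=0 .$$
All these elements give the same first $k$ answers, so they share their first $k+1$ functionals. The functionals $\delta_t,\delta'_t$ for distinct $t$ are linearly independent. Hence at most $k+1$ values of $t$ violate the requirement, and any other $t$ gives $f_{k+1}=f_k+h_t$.

The element $f_n$ contradicts the conclusion drawn from Lemma 3.1. ∎

# CHAPTER IV. EXTENSIONS AND COMMENTS

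## 8. EXTENSIONS AND OPEN PROBLEMS

1. Theorem 7.1 concerns a dense open set of problem elements, and its starting state identifies one local system of equations. When can the exceptional set be removed without raising the cardinality?

2. Theorem 4.1 tests a given multipoint operator. Examples 5.1 and 7.4 show that the problems solvable without auxiliary variables are described by neither the index nor the ruling index. Is there a criterion in terms of $S$ alone?

3. For $C^\infty$ problems on dense open sets, the least cardinality for quadratic convergence lies between $n$ and $n(n+1)$, where $n=\operatorname{rind}(S)$. What is its exact value?

4. Does Lemma 7.1 have an analogue under finite smoothness? Our proof uses a number of derivatives that is not bounded in advance.

## 9. COMPARISON WITH THE ONE-POINT THEORY

| | TW | This paper |
|---|---|---|
| Iterations in the lower bound | one-point, no memory | multipoint, adaptive, with memory and auxiliary variables |
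| Hypotheses of the lower bound | Lipschitz problem and information | continuous problem, and (R1) or (R2) |
| Lower bound | $\operatorname{index}(S)$ | $\operatorname{rind}(S)$, and $\operatorname{index}(S)$ in the one-point case |
| Sufficiency for a given operator | order greater than one, or contraction | exact criterion, under the hypotheses of Theorem 4.1 |
| Minimal cardinality | not determined | $\operatorname{rind}(S)$, for $C^\infty$ problems on dense open sets |
| Form of solvable problems | conjectured | locally, finitely many equations affine in $f$ (Theorems 3.1 and 7.1) |
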